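# Directional Fibers Need Linear Dimension to Connect the Fixed Points of Random High-Gain Networks With Self-Excitation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Traversing one directional fiber can reveal exponentially many fixed points of a recurrent neural network. Katz and Reggia asked whether a well-chosen fiber always reveals them all. We give a negative answer that persists when the direction is replaced by a subspace of dimension proportional to the network size. Consider $N$ tanh neurons with independent Gaussian couplings, any fixed positive self-coupling, and gain at least a large constant times $\log N$. With probability tending to one, there is an exponentially large set of attractors with the following property. On every fiber defined by $k\le\kappa N$ directions, where $\kappa>0$ is a constant, all but $O(k)$ members of the set are disconnected from each other and from the origin. The directions may depend on the weights. The bound $O(k)$ and the linear range of $k$ are both optimal up to constant factors.**

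***Index Terms*— Directional fibers, fixed points, lower bounds, numerical path following, random recurrent neural networks.**

## I. Introduction

A solver that follows a curve can find only the solutions that the curve connects. Katz and Reggia [1] proposed locating the fixed points of a recurrent neural network (RNN) by following a *directional fiber*, the set of states whose update is parallel to a chosen vector. Every fixed point belongs to every fiber, but a fiber can have several components, and their routine TRAVERSE explores the one through the origin. They asked whether some direction always gives a connected fiber. Failing that, they asked whether a few directions find most fixed points, or a random direction a large share. They also suggested seeding further traversals by local search.

These curves have a longer history as the trajectories of Branin's method [2]. Brent [3] gave examples on which that method is not globally convergent. Diener gave a sufficient condition for connectedness [4], and used higher-dimensional level sets to link the components of a trajectory [5], [6]. Goldberg *et al.* [7] proved worst-case hardness results for prescribed homotopy paths. We know of no earlier lower bound for random RNNs that covers every choice of direction, and of none on the dimension needed to restore connectedness.

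We prove such bounds for Gaussian networks with positive self-coupling and gain at least of order $\log N$. Without the random couplings, one ordinary fiber connects all $3^N$ fixed points. With them, at any fixed relative strength, the least dimension of a connected fiber is $\Theta(N)$ with probability tending to one. Below a small constant times $N$, exponentially many fiber components are needed to cover the attractors, however the directions and seeds are chosen.

The main theorem concerns a particular exponentially large set of attractors. From it we also construct open sets of weight matrices on which every fiber component holds an exponentially small fraction of *all* fixed points. This answers the other two questions negatively as well. Section II sets up the problem, Section III states the results, and Section IV discusses their scope. Proofs are in the appendices.

## II. Theoretical Groundwork

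### A. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|_2$. For $z\in\mathbb R^N$, we write $\|z\|=\|z\|_2/\sqrt N$. The restriction of $z$ to an index set $S$ is $z_S$, with the other entries set to zero. The negative part of $z$ is $z^-$, and $\circ$ is the entrywise product. A *pattern* is an element of $\{-1,1\}^N$.

The network update is $v\mapsto\sigma(Wv)$, where $\sigma=\tanh$ acts coordinatewise, and $f(v)=\sigma(Wv)-v$. An *attractor* is a fixed point at which the Jacobian of the update has spectral radius less than one.

### B. Directional Fibers of Any Dimension

*Definition 1:* For a subspace $C\subseteq\mathbb R^N$ of dimension $k\geq 1$, the corresponding *$k$-fiber* is
$$\gamma^{(C)}=\{v\in\mathbb R^N: f(v)\in C\}.$$

The 1-fibers are the directional fibers of [1]. We call $k$ the dimension of the fiber, although we assume no regularity. The $N$-fiber is the whole space, so a large enough dimension always gives connectedness. Two elementary upper bounds, proved in Appendix A, serve as benchmarks.

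*Proposition 1:* For $N\ge2$, almost every $W$ has a connected $\lceil N/2\rceil$-fiber.

*Proposition 2:* If $W=wI$ with $w>1$, and $0<c_1<\dots<c_N$, then the 1-fiber with direction $c$ is connected. It contains $3^N$ fixed points.

### C. Fibers as Responses to Inputs

For $v\in\gamma^{(C)}$, put $x=\sigma(Wv)=v+f(v)$. Then
$$x=\sigma\big(Wx-Wf(v)\big).\tag{1}$$
Thus $x$ is a fixed point of the network under a constant input from the subspace $WC$. The map $v\mapsto x$ is continuous and leaves the fixed points of the network in place. To disconnect a fixed point from others, it therefore suffices to enclose it in a sphere on which (1) has no solution for any input in $WC$.

## III. Application to Random Recurrent Neural Networks

### A. Neural Network Model

We take
$$W=\lambda A,\qquad A=gI+J,\tag{2}$$
where $g>0$ is the self-coupling, $\lambda$ is the gain, and the entries of $J$ are independent normal variables with mean $0$ and variance $1/N$. After the substitution $u=Wv$, the fixed points are those of the network of bistable units studied by Stern *et al.* [8]. For large $g$, this is a weakly coupled version of the network in Proposition 2.

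### B. Lower Bounds

Given a set $V^*$ of fixed points and a fiber, call a member of $V^*$ *stranded* if its connected component contains neither the origin nor any other member of $V^*$.

*Theorem 1:* For every $g>0$ there are constants $K\ge1$ and $\kappa>0$ such that the following holds with probability tending to one as $N\to\infty$. For every $\lambda\ge K\log N$, the network (2) has a set $V^*$ of at least $e^{\kappa N}$ attractors such that, for every $1\le k\le\kappa N$:

(a) on every $k$-fiber, all but at most $Kk$ members of $V^*$ are stranded;

(b) any $k$ members of $V^*$ lie on one component of some $k$-fiber.

Part (b) shows that (a) is sharp up to the value of $K$. By (a), no component of a $k$-fiber contains more than $Kk$ members of $V^*$. This gives the following consequence.

*Corollary 1:* In the setting of Theorem 1, every $k$-fiber with $k\le\kappa N$ has at least $e^{\kappa N}-Kk$ components. If $m$ components, taken from fibers of dimensions $k_1,\dots,k_m\le\kappa N$, together contain every attractor, then $k_1+\dots+k_m\ge e^{\kappa N}/K$.

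Together with Proposition 1, this places the least dimension of a connected fiber between $\kappa N$ and $\lceil N/2\rceil$. It also shows that a solver that finds every attractor by seeded runs of TRAVERSE needs exponentially many runs, even if it chooses each seed and direction adaptively.

Using one such network as a building block gives a statement about all fixed points.

*Corollary 2:* For every $k\ge1$ there are $n\in\mathbb N$ and $\kappa'>0$ with the following property. For every multiple $N$ of $n$, there is a nonempty open set of $N\times N$ matrices $W$ that have finitely many fixed points, and for which every component of every $k$-fiber contains at most a fraction $e^{-\kappa'N}$ of them.

### C. Fragile Patterns

The members of $V^*$ are chosen so that a small fraction of their neurons, the *guards*, are close to losing stability. If the state moves, the random couplings push many guards toward instability, and the input must cancel that push. We show that one input can do this for only boundedly many of the chosen attractors.

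Fix $\beta>0$, sufficiently small in terms of $g$, and put
$$\zeta=\beta^2,\qquad \varepsilon=\beta^7,\qquad \eta=\beta^{14},\qquad \delta=\beta^{15}.$$
The guards are $G=\{1,\dots,\lfloor\beta N\rfloor\}$. Throughout, $N$ is sufficiently large in terms of $g$ and $\beta$. Constants in $O(\cdot)$ depend only on $g$.

*Definition 2:* The matrix $J$ is *tame* if $\|J\|_2\le3$ and every submatrix with rows $G$ and columns $G\cup Z$, where $|Z|\le2\zeta N$, has norm at most $4\sqrt\beta$. The *margins* of a pattern $s$ are the numbers $s_i(As)_i$. The pattern is *fragile* if its margins lie in $[\eta,2\eta]$ for $i\in G$ and are at least $g/2$ for $i\notin G$.

*Definition 3:* For patterns $s,s'$, let $D=\{i\in G:s_i\ne s_i'\}$. They are *separated* if:

- (S1) $|s^Ts'|\le\delta N$;
- (S2) at most $\zeta^2N/5$ indices $i\notin G$ satisfy $|(As-As')_i|\le\beta^5$;
- (S3) for every $z$ with at most $6\zeta N$ nonzero entries and every set $X$ with $|X|\le\zeta N$,
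$$\|(s\circ Jz)^-_{D\setminus X}\|\ge\tfrac1{10}\sqrt\beta\,\|z\|.$$

Replacing $z$ by $-z$ shows that this relation is symmetric.

*Definition 4:* An input $h\in\mathbb R^N$ *releases* a pattern $s$ if there is $x\in[-1,1]^N$ with $\|x-s\|=\varepsilon$ such that, for all but at most $\eta N$ indices $i$ and both signs $\tau=\pm1$,
$$\tau(Ax+h)_i>\eta\quad\Longrightarrow\quad\tau x_i\ge1-\eta.\tag{3}$$

Condition (3) is a relaxation of $x=\sigma(\lambda(Ax+h))$ at high gain. The next three propositions are proved in Appendices B–D. Only the last involves the distribution of $J$.

*Proposition 3:* Let $J$ be tame and let $\mathcal F$ be a set of pairwise separated fragile patterns. No input releases more than $T=2/\delta$ members of $\mathcal F$.

*Proposition 4:* Suppose also that $|\mathcal F|\ge e^{\kappa_0N}$ for a constant $\kappa_0>0$. There are a constant $K_0=K_0(\beta,\kappa_0)$ and, for large $N$, a subset $\mathcal F_0\subseteq\mathcal F$ of size at least $e^{\kappa_0N/2}$ with the following property. Let $1\le k\le N/K_0$, and let $L$ be any subspace of dimension at most $k$. Then fewer than $K_0k$ patterns $s\in\mathcal F_0$ admit a solution $(x,h,\xi,\lambda)$ of
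$$x=\sigma(\lambda(Ax+h+\xi)),\quad \|x-s\|=\varepsilon,\quad h\in L,\quad \|\xi\|\le\eta^2,\quad\lambda\ge\eta^{-2}.\tag{4}$$

*Proposition 5:* There is a constant $\kappa_0>0$ such that, with probability at least $1/(5N)$, the matrix $J$ is tame and has at least $e^{\kappa_0N}$ pairwise separated fragile patterns.

Appendix E uses the tolerance $\xi$ in (4) to raise this probability to $1-o(1)$, and converts the patterns into exact attractors.

## IV. Discussion

For the random high-gain networks of Theorem 1, no rule for choosing the direction turns a single traversal into a global solver. Neither polynomially many restarts nor fibers of sublinear dimension repair this. For the set $V^*$, the best $k$-fiber does only a constant factor better than one built from $k$ attractors that are already known.

Earlier work on these networks mainly counts fixed points. Exponentially many attractors were predicted by mean-field methods in [8]; see also [9]. Touboul [10] rigorously determined the growth rate of the expected number of equilibria without self-coupling. Such counts do not control connectedness, as Proposition 2 shows.

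The idea that nearly tight constraints isolate a solution comes from work on freezing in the binary perceptron [11], [12], where the second moment method also plays a central part. There the constraints are fixed and the states are discrete. Here the states are continuous, and the constraints can be shifted by unbounded inputs from a subspace chosen after the weights are seen. Such a subspace can always reach any one member of $V^*$, so our argument compares several members and eliminates the input between them.

Theorem 1 has several limits. It is asymptotic, and its constants are poor. The set $V^*$ may be a very small part of all attractors, and the theorem does not bound the time spent per fixed point found. It does not cover $g=0$, symmetric couplings, or the weight distribution in the experiments of [1]. Finally, the separating spheres exist at constant gain, but our construction of attractors inside them needs $\lambda\ge K\log N$. Removing that logarithm, and deciding whether the constant $1/2$ in Proposition 1 is optimal, remain open.

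## Appendix A: Connected Fibers

*Proof of Proposition 1:* Let $m=\lfloor N/2\rfloor$, and let $C$ be spanned by the last $N-m$ coordinate vectors. Write $v=[p;q]$ with $p\in\mathbb R^m$, and write the first $m$ rows of $W$ as $[W_1,W_2]$ accordingly. The fiber is given by $p\in(-1,1)^m$ and $W_2q=\sigma^{-1}(p)-W_1p$. For almost every $W$, the block $W_2$ has rank $m$. The fiber is then homeomorphic to $(-1,1)^m\times\mathbb R^{N-2m}$. □

*Proof of Proposition 2:* The function $\phi(y)=\sigma(wy)-y$ has three monotone branches and critical values $\pm M$. Let
$$\Gamma_n=\{(v_1,\dots,v_n,\alpha):\phi(v_i)=\alpha c_i\text{ for }i\le n\}.$$
Then $\Gamma_1$ is homeomorphic to $\mathbb R$, and $\Gamma_N$ to the fiber. For $n\ge2$, choose $M/c_n<\alpha_0<M/c_{n-1}$. Over $|\alpha|\ge\alpha_0$, the projection $\Gamma_n\to\Gamma_{n-1}$ is a homeomorphism. Over $|\alpha|\le\alpha_0$, the set $\Gamma_{n-1}$ consists of $3^{n-1}$ disjoint arcs parameterized by $\alpha$. The preimage of each is one arc, parameterized by $v_n$, with corresponding endpoints. Hence $\Gamma_n$ is homeomorphic to $\Gamma_{n-1}$. Since $\phi$ has three zeros, there are $3^N$ fixed points. □

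## Appendix B: One Input Releases Few Patterns

*Proof of Proposition 3:* Suppose $h$ releases more than $2/\delta$ patterns $s^a\in\mathcal F$, with witnesses $x^a$. Put $\Delta^a=x^a-s^a$, so that $\|\Delta^a\|=\varepsilon$ and $s_i^a\Delta_i^a=-|\Delta_i^a|$. We show that the $\Delta^a$ are nearly sparse, then that they are nearly equal, and finally that this contradicts (S1).

Let $X_a$ consist of the indices where (3) fails for $x^a$ or $|\Delta^a_i|\ge1$. Then $|X_a|\le2\varepsilon^2N$. For $i\notin X_a$ we have $s^a_ix^a_i>0$, so (3) gives
$$s_i^a(Ax^a+h)_i\ge-\eta,\tag{5}$$
$$|\Delta_i^a|>\eta\quad\Longrightarrow\quad|(Ax^a+h)_i|\le\eta.\tag{6}$$

*Step 1: Few neurons outside $G$ move.* Let
$$B_a=\{i\notin G:|(As^a+h)_i|\le\beta^5/2\}.$$
By (S2), two such sets share at most $\zeta^2N/5$ elements. If $\lceil2/\zeta\rceil\le3/\zeta$ of them had size above $\zeta N$, their union would have size at least $2N-9N/10>N$. We may therefore keep $t\ge1/\delta$ patterns with $|B_a|\le\zeta N$, and number them $1,\dots,t$.

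Let $Z_a=\{i\notin G:|\Delta^a_i|>\eta\}$. By (6), each $i\in Z_a\setminus(X_a\cup B_a)$ has $|(A\Delta^a)_i|\ge\beta^5/4$. There are $O(\varepsilon^2\beta^{-10})N=O(\beta^4)N$ such indices. Hence $|Z_a|\le2\zeta N$, and tameness gives
$$\|(J\Delta^a)_G\|\le4\sqrt\beta\,\varepsilon+3\eta\le5\sqrt\beta\,\varepsilon.\tag{7}$$

*Step 2: Most guards barely move.* For $i\in G\setminus X_a$, the margin is at most $2\eta$, so (5) yields
$$g|\Delta_i^a|\le3\eta+s_i^a(h+J\Delta^a)_i.\tag{8}$$
Let $\bar s=t^{-1}\sum_as^a$. By (S1), $\|\bar s\|^2\le1/t+\delta\le2\delta$. Let $X$ consist of the indices that satisfy $|\bar s_i|>1/3$ or belong to more than $t/6$ of the sets $X_a$. Then $|X|\le(18\delta+12\varepsilon^2)N$.

Fix $i\in G\setminus X$. Each sign occurs at least $t/3$ times among the $s^a_i$. So at least $t/6$ values of $a$ satisfy both $s_i^ah_i=-|h_i|$ and $i\notin X_a$. For these, (8) gives $|h_i|\le3\eta+|(J\Delta^a)_i|$. Consequently,
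$$h_i^2\le\frac6t\sum_{a=1}^t\big(3\eta+|(J\Delta^a)_i|\big)^2.$$
Summing over $i$ and using (7), we get $\|h_{G\setminus X}\|=O(\sqrt\beta\,\varepsilon)$. Then (7) and (8) give $\|\Delta^a_{G\setminus(X\cup X_a)}\|=O(\sqrt\beta\,\varepsilon)$.

Write $\Delta^a=z^a+d^a$, where $z^a$ is the restriction of $\Delta^a$ to $Z_a\cup X\cup X_a$. This set has at most $3\zeta N$ elements. Outside $G$, the entries of $d^a$ have magnitude at most $\eta$. The last estimate and tameness therefore give
$$\|d^a\|=O(\sqrt\beta\,\varepsilon),\qquad\|(Jd^a)_G\|=O(\beta\varepsilon).\tag{9}$$

*Step 3: The displacements nearly coincide.* Let $a\ne b$, and let $i\in G\setminus(X_a\cup X_b)$ satisfy $s_i^a\ne s_i^b$. Adding (8) for $a$ and $b$ cancels $h_i$ and leaves
$$s_i^a\big(J(\Delta^a-\Delta^b)\big)_i\ge-6\eta.$$
By (9), the negative part of $s^a\circ J(z^a-z^b)$ on these indices has norm $O(\beta\varepsilon)$. Condition (S3) gives $\|z^a-z^b\|=O(\sqrt\beta\,\varepsilon)$. Using (9) again, $\|\Delta^a-\Delta^b\|\le\varepsilon/2$ for small $\beta$.

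*Step 4: Contradiction.* Where $s_i^a\ne s_i^1$, we have $\Delta^a_i\Delta^1_i\le0$, and so $|\Delta_i^1|\le|\Delta_i^a-\Delta_i^1|$. Define $w_i=s_i^1(\Delta_i^1)^2$. For every $a$,
$$\frac{w^Ts^a}{N}\ge\varepsilon^2-2\|\Delta^a-\Delta^1\|^2\ge\frac{\varepsilon^2}2.$$
Since $|\Delta^1_i|\le2$, we have $\|w\|\le2\varepsilon$. Averaging over $a$ gives $\varepsilon^2/2\le\|w\|\,\|\bar s\|\le2\varepsilon\sqrt{2\delta}$. This says $\beta^{14}\le32\beta^{15}$, which is false for small $\beta$. □

## Appendix C: Subspaces of Inputs

We use Warren's theorem [13] in the form given in [14]: $m$ real polynomials of degree at most $d$ in $\ell\le m$ variables realize at most $(8edm/\ell)^\ell$ sign vectors in $\{-,0,+\}^m$.

*Proof of Proposition 4:* Let $Q=\lceil4/\eta^2\rceil$ and $M=Q\eta/4\ge1/\eta$. Given $h$, form $\hat h$ by clipping each entry to $[-M,M]$ and rounding down to a multiple of $\eta/4$.

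We first show that (4) implies that $\hat h$ releases $s$. All but $O(\eta^2)N\le\eta N$ indices satisfy both $|(Ax)_i|\le M-1$ and $|\xi_i|\le\eta/4$. At such an index, suppose $\tau(Ax+\hat h)_i>\eta$. Then $\tau h_i\ge-M$, since otherwise $\tau(Ax+\hat h)_i\le-1$. It follows that $\tau h_i\ge\tau\hat h_i-\eta/4$. Hence $\tau(Ax+h+\xi)_i>\eta/2$, and $\tau x_i\ge\sigma(1/(2\eta))\ge1-\eta$. This verifies (3).

Let $K_0$ be an integer to be chosen, and let $t=K_0k\le N$. Call a $t$-element subset of $\mathcal F$ *exposed* if all its members admit solutions of (4) for one subspace $L$ of dimension at most $k$. The corresponding inputs form an $N\times t$ matrix $H$ of rank at most $k$. Factoring $H$ through $\mathbb R^k$ expresses its entries as quadratic polynomials in $k(N+t)\le2kN$ variables.

The rounded columns of $H$ are determined by the signs of the $(2Q+1)Nt$ polynomials $H_{i,a}-j\eta/4$, where $|j|\le Q$. By Warren's theorem with $\ell=2kN$, there are at most $\Lambda^{2kN}$ rounded matrices, where $\Lambda=8e(2Q+1)K_0$. By Proposition 3, there are at most $\Lambda^{2kN}T^t$ exposed sets.

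Choose $\mathcal F_0$ uniformly among the subsets of $\mathcal F$ of size $\lceil e^{\kappa_0N/2}\rceil$. It contains a given $t$-element set with probability at most $(2e^{-\kappa_0N/2})^t$. Fix $K_0$ so large that $\Lambda^2e^{-\kappa_0K_0/2}\le e^{-1}$. The probability that $\mathcal F_0$ contains an exposed set for some $k$ is then at most
$$\sum_{k\ge1}\big((2T)^{K_0}e^{-N}\big)^k<1.$$
So a suitable $\mathcal F_0$ exists. □

## Appendix D: Existence of Separated Patterns

*Lemma 1:* Fix $b>0$. For standard normal variables $Y,Y'$ with correlation $r$, put $\Phi=\Pr(Y\ge-b)$ and $R(r)=\Pr(Y\ge-b,\,Y'\ge-b)/\Phi^2$. There is $c_0>0$ such that, for all $\rho\in[-1,1]$,
$$\Psi(\rho):=\sum_{\pm}\frac{1\pm\rho}2\log\frac{R(\pm\rho)}{1\pm\rho}\le-c_0\rho^2,$$
where a term with zero weight is omitted.

*Proof:* By symmetry and continuity, assume $0<\rho<1$. Put $y=1-1/(2\Phi)\in(0,1/2)$ and $a=(2/\pi)\arcsin\rho$. We first note that
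$$\rho-a\ge a(1-a^2)/2.\tag{10}$$
Indeed, let $q(a)=\sin(\pi a/2)-(3a-a^3)/2$. On $[0,1]$, the function $q''$ is convex, vanishes at $0$, and is positive at $1$. So $q$ is concave and then convex. Since $q(0)=q(1)=q'(1)=0$, it is nonnegative.

Write $R(\pm\rho)=1+R_e\pm R_o$. By the Hermite expansion, $R(r)-1$ is a power series with nonnegative coefficients and no constant term. Since $R(1)=1/\Phi$ and $R(-1)=(2\Phi-1)/\Phi^2$,
$$0\le R_e\le\Big(\frac{R(1)+R(-1)}2-1\Big)\rho^2=y(1-2y)\rho^2.$$
Also, $\Phi^2R'(r)$ is the joint density of $(Y,Y')$ at $(-b,-b)$, which is at most $1/(2\pi\sqrt{1-r^2})$. Hence $\theta:=R_o/(1+R_e)$ satisfies $0\le\theta\le(1-y)^2a$. Direct integration shows that
$$-\Psi(\rho)=\int_\theta^\rho\frac{\rho-r}{1-r^2}\,dr-\log(1+R_e).$$
The integrand is nonnegative and decreasing. It is at least $(\rho-a)/(1-a^2)$ on $[(1-y)^2a,a]$, and at least $(\rho-r)/(1-a^2)$ on $[a,\rho]$. By (10), the integral is at least $\frac a2\big[y(2-y)a+(\rho-a)/2\big]$. With $u=a/\rho\in[2/\pi,1]$, we obtain
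$$-\frac{\Psi(\rho)}{\rho^2}\ge\frac{u(1-u)}4-(1-u^2)y+\Big(2-\frac{u^2}2\Big)y^2.$$

The right side equals $3y^2/2>0$ at $u=1$. For $u<1$, its discriminant as a quadratic in $y$ is
$$(1-u)\big[(1-u)(1+u)^2-u(2-u^2/2)\big].$$
On $[2/\pi,1]$, the function $(1-u)(1+u)^2$ decreases from a value below $0.98$, while $u(2-u^2/2)$ increases from a value above $1.14$. The discriminant is thus negative. For our fixed $y$, the right side is therefore positive and continuous on $[2/\pi,1]$. Take $c_0$ to be its minimum. □

*Proof of Proposition 5:* An $m\times n$ standard Gaussian matrix has norm above $\sqrt m+\sqrt n+r$ with probability at most $e^{-r^2/2}$ [15]. Apply this with $r=\sqrt N$ to $\sqrt N J$, and with $r=\sqrt{\beta N}$ to its $\exp(O(\beta^2\log(1/\beta))N)$ submatrices in Definition 2. It shows that $J$ is tame except with exponentially small probability.

*Second moment.* Let $\mathcal Z$ count the fragile patterns. For patterns $s,s'$, put $\omega=s\circ s'$ and $\rho=N^{-1}\sum_i\omega_i$. The pairs $(s_i(Js)_i,\,s_i'(Js')_i)$ are independent over $i$. Each consists of standard normals with correlation $\omega_i\rho$.

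Let $R_i(r)$ be the probability that both margin conditions at $i$ hold when this correlation is $r$, divided by the same probability at $r=0$. For $i\notin G$, this is the function $R$ of Lemma 1 with $b=g/2$. For $i\in G$, call it $R_G$. The expected number of ordered fragile pairs with $\omega$ in a set $\Omega$, divided by $(\mathbb E\mathcal Z)^2$, is
$$2^{-N}\sum_{\omega\in\Omega}\prod_iR_i(\omega_i\rho).\tag{11}$$

Let $\Omega$ consist of all $\omega$ with a given mean $\rho$. Each term of (11), including the factor $2^{-N}$, equals
$$e^{N\Psi(\rho)}\prod_{i}\frac{1+\omega_i\rho}2\prod_{i\in G}\frac{R_G(\omega_i\rho)}{R(\omega_i\rho)}.$$
Summing this expression over all $\omega$, with $\rho$ held fixed, bounds (11) by $e^{N\Psi(\rho)}\chi(\rho)^{|G|}$, where
$$\chi(\rho)=\sum_\pm\frac{1\pm\rho}2\,\frac{R_G(\pm\rho)}{R(\pm\rho)}.$$

The function $\chi$ is even, and $\chi(0)=1$. Moreover, $R_G(r)$ is an average, over a subset of $[-g,0]^2$, of the ratio of the correlated to the independent normal density. Its first two derivatives on $|r|\le1/2$ are therefore bounded independently of $\beta$. Hence $\log\chi(\rho)\le O(\rho^2)$ for $|\rho|\le1/2$. For all $r$, we have $R_G(r)=O(1/\eta)$ and $R(r)\ge R(-1)>0$. Thus $\log\chi(\rho)\le O(\log(1/\beta))\rho^2$ on $[-1,1]$. By Lemma 1, for small $\beta$, the quantity (11) is at most
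$$e^{-c_0\rho^2N/2}.\tag{12}$$
There are $N+1$ values of $\rho$, so $\mathbb E\mathcal Z^2\le(N+1)(\mathbb E\mathcal Z)^2$. The Paley–Zygmund inequality gives
$$\Pr(\mathcal Z\ge\mathbb E\mathcal Z/2)\ge\frac1{4(N+1)}.\tag{13}$$

*Pairs that are not separated.* Let $\mathcal B$ count the ordered fragile pairs that are not separated, including those with $s=s'$. We show that $\mathbb E[\mathcal B\,\mathbf 1_{J\text{ tame}}]/(\mathbb E\mathcal Z)^2$ is exponentially small.

Pairs violating (S1) are covered by (12), so assume $|\rho|\le\delta$. Then $\prod_iR_i(\omega_i\rho)\le e^{O(\delta)N}$. By Hoeffding's inequality, at most a fraction $e^{-|G|/18}$ of all $\omega$ have $|D|<\beta N/4$. Their contribution to (11) is exponentially small too.

Now fix a pair with $|\rho|\le\delta$ and $|D|\ge\beta N/4$, and condition on both patterns being fragile. By the bound on $\mathbb E\mathcal Z^2$, it suffices to show that (S2) or (S3) fails, with $J$ tame, with uniformly exponentially small conditional probability.

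For (S2), the rows of $J$ remain independent under the conditioning. Before conditioning, $(As-As')_i$ is normal with variance $2-2\rho\ge1$. For $i\notin G$, the condition on row $i$ has probability at least $2\Phi-1$. So each such index is counted in (S2) with conditional probability $O(\beta^5)$. Since $\zeta^2/5=\beta^4/5$, Hoeffding's inequality gives the required bound.

For (S3), let $P$ be the orthogonal projection onto the span of $s$ and $s'$. Put $\tilde J=J(I-P)+J''P$, where $J''$ is an independent copy of the unconditioned $J$. The conditioning involves only $JP$, so $\tilde J$ has the unconditioned law of $J$.

Fix $z$ with $\|z\|_2=1$. The events $s_i(\tilde Jz)_i\le-1/\sqrt N$ are independent, each of probability above $0.15$. Except with probability $e^{-\beta N/800}$, at least $|D|/10\ge\beta N/40$ of them occur in $D$. At least $\beta N/64$ remain after any $\zeta N$ indices are removed. Hence, for all $|X|\le\zeta N$,
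$$\|(s\circ\tilde Jz)^-_{D\setminus X}\|_2\ge\sqrt\beta/8.\tag{14}$$

The unit vectors with at most $6\zeta N$ nonzero entries have a Euclidean $\beta$-net of size $\exp(O(\beta^2\log(1/\beta))N)$. So, except with exponentially small probability, (14) holds on this net and $\|\tilde J\|_2\le3$. Every such sparse unit vector satisfies
$$\|Pz\|_2^2\le\frac{(s^Tz)^2+(s'^Tz)^2}{N/2}\le24\beta^2.$$
If $J$ is tame, then $\|(J-\tilde J)z\|_2=\|(J-\tilde J)Pz\|_2\le30\beta$. Passing from the net to $z$, and from $\tilde J$ to $J$, loses at most $33\beta$ in (14). This proves (S3) for small $\beta$.

*Selection.* By Markov's inequality, there is $\kappa_1>0$ such that, except with exponentially small probability, $J$ is tame and $\mathcal B\le e^{-\kappa_1N}(\mathbb E\mathcal Z)^2$. Join two distinct fragile patterns if they are not separated. By Turán's theorem, this graph has an independent set of size at least $\mathcal Z^2/\mathcal B$ when $\mathcal Z>0$. On the event in (13), that size is at least $e^{\kappa_1N}/4$. Take $\kappa_0=\kappa_1/2$. □

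## Appendix E: From Patterns to Fixed Points

*Proof of Theorem 1:* For standard Gaussian measure and any measurable set $\mathcal G$, concentration of measure [16] gives
$$\Pr(\mathcal G)\Pr\big(\operatorname{dist}(\cdot,\mathcal G)\ge r\big)\le e^{-r^2/4}.$$
Apply this to $\sqrt N J$, with $r=\log N$ and the event of Proposition 5. With probability $1-o(1)$, there is a matrix $J'$ in that event with
$$\|J-J'\|_2\le(\log N)/\sqrt N.\tag{15}$$
With probability $1-o(1)$, we also have that $A$ is invertible and $\max_{i,j}|J_{i,j}|\le(\log N)/\sqrt N$. Assume these properties. In particular, $\|A\|_2\le g+4$.

Let $A'=gI+J'$, and take $\mathcal F_0$ from Proposition 4 applied to $J'$. Set $K=\max(K_0,8/\eta)$ and $\kappa=\min(\kappa_0/2,1/K_0)$. Let $\lambda\ge K\log N$.

*Construction of $V^*$.* Each $s\in\mathcal F_0$ has all margins at least $\eta$ under $A'$. By (15), the set
$$S=\{i:|((J-J')s)_i|>\eta/2\}$$
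has size at most $4\eta^{-2}\log^2N$. Define a pattern $\tilde s$ by keeping $s_i$ outside $S$, and choosing $\tilde s_i$ so that $\tilde s_i(Js)_i\ge0$ in $S$. The bound on the entries of $J$ gives $\|J(\tilde s-s)\|_\infty=o(1)$. Under $A$, the margins of $\tilde s$ are therefore at least $\eta/2-o(1)$ outside $S$ and at least $g-o(1)$ in $S$. All exceed $\eta/4$.

On the box $U_s=\{x\in[-1,1]^N:\|x-\tilde s\|_\infty\le1/N\}$, we have $\tilde s_i(Ax)_i\ge\eta/8$ for all $i$. For $\alpha\ge0$, consider the map
$$x\mapsto\sigma(\lambda(Ax+\alpha\tilde s)).\tag{16}$$
It sends $U_s$ into itself, because $1-\sigma(\lambda\eta/8)\le2e^{-\lambda\eta/4}\le2/N^2$. Its Jacobian on $U_s$ has norm at most $4(g+4)\lambda e^{-\lambda\eta/4}\le1/2$. So it has a unique fixed point in $U_s$, depending continuously on $\alpha$.

At $\alpha=0$, this is an attractor $v^s$ of the network, with $\|v^s-s\|=o(1)$ uniformly in $s$. Distinct members of $\mathcal F_0$ satisfy $\|s-s'\|\ge1$ by (S1), so these attractors are distinct. Let $V^*=\{v^s:s\in\mathcal F_0\}$.

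*Part (a).* Given $C$, put $L=AC$. For $v\in\gamma^{(C)}$ and $x=\sigma(Wv)$, equation (1) becomes
$$x=\sigma(\lambda(A'x+h+\xi)),\qquad h=-Af(v)\in L,\qquad\xi=(J-J')x.$$
By (15), $\|\xi\|\le\eta^2/2$. Proposition 4 shows that, for all but $Kk$ patterns $s\in\mathcal F_0$, the continuous function $v\mapsto\|\sigma(Wv)-s\|$ omits the value $\varepsilon$ on the fiber. This function is $o(1)$ at $v^s$, equals $1$ at the origin, and is at least $1-o(1)$ at the other members of $V^*$. So $v^s$ is stranded.

*Part (b).* Given $k$ members of $V^*$, let $L$ be a $k$-dimensional subspace containing their patterns $\tilde s$, and put $C=A^{-1}L$. The continuous map $(x,h)\mapsto x+A^{-1}h$ sends
$$\Sigma=\{(x,h):h\in L,\ x=\sigma(\lambda(Ax+h))\}$$
into $\gamma^{(C)}$, and sends $(v^s,\mathbf 0)$ to $v^s$. It suffices to connect these points in $\Sigma$.

For a sufficiently large $\alpha$, each map (16) sends the whole cube into its box $U_s$. Then $\Sigma$ has exactly one point with $h=\alpha\tilde s$, and the fixed points of (16) join it to $(v^s,\mathbf 0)$. Browder's theorem [17] states that, for a continuous family of self-maps of a cube indexed by $[0,1]$, some connected set of parameter and fixed point pairs meets both ends. Apply it along the segment of inputs from $\alpha\tilde s$ to $\alpha\tilde s'$. By uniqueness at the ends, $(v^s,\mathbf 0)$ and $(v^{s'},\mathbf 0)$ lie in one component of $\Sigma$. □

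*Proof of Corollary 2:* At any $v\ne\mathbf 0$, the derivative of $\sigma(Wv)-v$ with respect to $W$ is onto. By the standard parametric form of Sard's theorem, for almost every $W$, the Jacobian $Df$ is invertible at every nonzero fixed point. The same holds at the origin, where $Df=W-I$. Such a network has finitely many fixed points, by compactness.

Take $g=1$, a large size $n$, and $\lambda=K\log n$. Choose an $n\times n$ network $W_0=\lambda A$ that has this nondegeneracy property and the properties assumed in the preceding proof, with $k\le\kappa n$ and $|\mathcal F_0|>Kk$. Let $M$ be its number of fixed points. For $N=mn$, let
$$W=\operatorname{diag}(W_0,\dots,W_0)+\lambda E,$$
where $E$ ranges over a sufficiently small open ball about zero. By the implicit function theorem and compactness, $W$ has exactly $M^m$ fixed points, one close to each $m$-tuple of fixed points of $W_0$.

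Fix a $k$-fiber of $W$. By (1), block $j$ of $x=\sigma(Wv)$ satisfies
$$x^j=\sigma(\lambda(A'x^j+h^j+\xi^j)),\qquad\xi^j=(J-J')x^j+(Ex)^j.$$
Here $h^j$ lies in a fixed subspace of dimension at most $k$, and $\|\xi^j\|\le\eta^2$ for small $E$. By Proposition 4, for each $j$ there is $s\in\mathcal F_0$ such that $x^j$ avoids the sphere $\|x^j-s\|=\varepsilon$ throughout the fiber.

The fixed points $\mathbf 0$ and $v^s$ of $W_0$ lie strictly on opposite sides of this sphere. Each component therefore omits at least one of the $M$ possibilities in every block. It contains at most a fraction $(1-1/M)^m\le e^{-N/(nM)}$ of the fixed points. □

## References

[1] G. E. Katz and J. A. Reggia, "Using directional fibers to locate fixed points of recurrent neural networks," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2017.2733544.

[2] F. H. Branin, Jr., "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM J. Res. Develop.*, vol. 16, pp. 504–522, 1972.

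[3] R. P. Brent, "On the Davidenko–Branin method for solving simultaneous nonlinear equations," *IBM J. Res. Develop.*, vol. 16, pp. 434–436, 1972.

[4] I. Diener, "On the global convergence of path-following methods to determine all solutions to a system of nonlinear equations," *Math. Program.*, vol. 39, pp. 181–188, 1987.

[5] I. Diener, "Trajectory nets connecting all critical points of a smooth function," *Math. Program.*, vol. 36, pp. 340–352, 1986.

[6] I. Diener and R. Schaback, "An extended continuous Newton method," *J. Optim. Theory Appl.*, vol. 67, pp. 57–77, 1990.

[7] P. W. Goldberg, C. H. Papadimitriou, and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions," arXiv:1006.5352.

[8] M. Stern, H. Sompolinsky, and L. F. Abbott, "Dynamics of random neural networks with bistable units," *Phys. Rev. E*, vol. 90, 062710, 2014.

[9] R. Marino, R. Livi, and A. Politi, "Multiplicity of stable attractors in disordered neural models," arXiv:2607.22047.

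[10] J. Touboul, "On the number of equilibria of random recurrent neural networks," arXiv:2612.43803.

[11] B. Aubin, W. Perkins, and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, vol. 52, 294003, 2019.

[12] W. Perkins and C. Xu, "Frozen 1-RSB structure of the symmetric Ising perceptron," arXiv:2102.05163.

[13] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[14] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*. Elsevier, 1995, pp. 1749–1783.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001, pp. 317–366.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[17] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasil. Math.*, vol. 4, pp. 183–191, 1960.
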